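\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Resilient Bounded Consensus: Short Proofs of Safety and Accuracy, and a Corrected Agreement Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the resilient bounded consensus algorithm of Abbas, Shabbir, Li and Koutsoukos, which splits each state into $k$ blocks and moves every block towards a centerpoint. Their main theorem asserts that the normal agents converge to a common point of $\calB$, the product of the blockwise convex hulls of their initial states. We show that the agents do remain in $\calB$ under the stated bound on adversaries, but that the agreement claim is false as stated, even for six agents without adversaries. We then prove agreement under one additional hypothesis, a lower bound on the influence accumulated through the updates. The proof rests on one set inclusion and uses no matrix products or external convergence theorem. Finally, one application of the Cauchy--Schwarz inequality shows that every point of $\calB$ is within $(k-1)/\sqrt{2k}$ diameters of the convex hull of the initial states. This constant is sharp, and the bound implies the accuracy theorems of those authors as well as their conjecture.
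\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that agents with states in $\mathbb{R}^d$ try to agree on a point while some unidentified agents send them arbitrary values. Keeping the normal agents inside the convex hull $\calC$ of their initial states requires neighborhoods that grow with $d$. The \emph{Resilient Bounded Consensus (RBC)} algorithm of Abbas, Shabbir, Li and Koutsoukos \cite{source} lowers this requirement by treating blocks of coordinates separately. In exchange, $\calC$ is replaced by a larger region $\calB$.

The analysis in \cite{source} has two parts. The main theorem \cite[Theorem 5.1]{source} asserts convergence to a common point of $\calB$, and is derived by applying a theorem of Park and Hutchinson \cite{park} to each block. The second part bounds the distance from $\calB$ to $\calC$ for $d=3$ and for symmetric point sets, and conjectures a bound for all $d$.

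We seek elementary, self-contained proofs of both parts. For accuracy, we obtain one at full strength. \emph{We do not prove the main theorem as stated, because it is false.} We prove a corrected version instead. Our contributions are the following.
\begin{itemize}
\item From one half-space argument, we deduce that the adversary bound of \cite{source} keeps the normal agents in $\calB$ (Proposition~\ref{prop:safety}), and that the hypotheses of \cite[Theorem 5.1]{source} do not imply agreement (Proposition~\ref{prop:counter}).
\item We give a short proof of convergence to a common point of $\calB$ when, in addition, a series of products of update weights diverges (Theorem~\ref{thm:agree}). This holds if the weights are bounded below and the reachability windows have bounded length.
\item We give a short proof of the sharp bound on the distance from $\calB$ to $\calC$, for every dimension and every partition (Theorem~\ref{thm:acc}). It implies Theorems 5.4 and 5.6 and Conjecture 5.3 of \cite{source}.
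\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:rbc} recalls the algorithm and earlier arguments. The proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:num} works through two examples, and Section~\ref{sec:con} summarizes the results.

\section{Preliminaries}
\label{sec:prelim}
The network is a sequence of directed graphs $\calG(t)$ on a finite set $\calV$, with an edge $(j,i)$ when $i$ receives the state of $j$. The neighborhood $\calN_i(t)$ consists of $i$ and all such $j$, and has size $N_i(t)$. We write $\bar\calV$ for the set of the $n$ normal agents, $x_i(t)\in\mathbb{R}^d$ for their states, and $\bar\calG(t)$ for the graph they induce. At most $F_i(t)$ members of $\calN_i(t)$ are adversarial, and they may send different values to different agents. Points are counted with multiplicity, and $\mu(\cdot)$ denotes Euclidean diameter.

\begin{definition}[Centerpoint]
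A centerpoint of $N$ points in $\mathbb{R}^m$ is a point $s$ such that every closed half-space containing $s$ contains at least $N/(m+1)$ of them.
\end{definition}

A centerpoint always exists, by the centerpoint theorem \cite{matousek}.

\begin{definition}[Repeatedly reachable sequence]
A sequence of graphs on $\bar\calV$ is repeatedly reachable if time splits into consecutive finite intervals, called \emph{windows}, such that the union of the graphs in each window has a \emph{root}, that is, a vertex with a path to every other vertex.\footnote{In \cite{source}, the paths are written as leading to the root. We orient them along the flow of information, since otherwise two agents that hear nobody would be allowed. Our counterexamples are undirected and apply under either reading.}
\end{definition}

\section{Resilient Bounded Consensus in $\mathbb{R}^d$}
\label{sec:rbc}

\subsection{The Algorithm and Its Stated Guarantee}
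Fix a partition of $\{1,\dots,d\}$ into blocks $I_1,\dots,I_k$, and let $m=\max_\ell|I_\ell|$. For $x\in\mathbb{R}^d$, let $x^\ell$ be its restriction to $I_\ell$. In RBC, for each $\ell$, a normal agent $i$ computes a centerpoint $s_i^\ell(t)$ of the $\ell^{th}$ blocks of the values from $\calN_i(t)$, and sets
\begin{equation}
\label{eq:update}
x_i^\ell(t+1)=\alpha_i(t)s_i^\ell(t)+(1-\alpha_i(t))x_i^\ell(t),
\end{equation}
where $0<\alpha_i(t)<1$. In \cite{source}, the centerpoint is also taken to be a \emph{safe point}, which places it in the interior of the convex hull of the normal neighbors' blocks. Our proofs allow this requirement but do not need it. Define
\begin{align*}
\calC&=\conv\{x_i(0):i\in\bar\calV\},\\
\calC^\ell(t)&=\conv\{x_i^\ell(t):i\in\bar\calV\},\\
\calB&=\calC^1(0)\times\cdots\times\calC^k(0).
\end{align*}
As $F_i(t)$ is an integer, the resilience bound $F_i(t)\le\lceil N_i(t)/(m+1)\rceil-1$ of \cite{source} is equivalent to
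\begin{equation}
\label{eq:res}
F_i(t)<\frac{N_i(t)}{m+1}\quad\text{for all } i\in\bar\calV \text{ and all } t.
\end{equation}
The assertion of \cite[Theorem 5.1]{source} is that \eqref{eq:res} and repeated reachability of $\bar\calG(t)$ force the normal agents to converge to a common point of $\calB$.

Accuracy is measured by
\[
\delta(\calB,\calC)=\max_{b\in\calB}\min_{c\in\calC}\norm{b-c}.
\]
In \cite{source}, $b$ and $c$ range over the boundaries only, which gives the same number. Indeed, the maximum is attained at a vertex of $\calB$. Also, a boundary point of $\calB\supseteq\calC$ is not interior to $\calC$, so its nearest point in $\calC$ lies on $\partial\calC$.

\subsection{Earlier Arguments}
The use of centerpoints as safe points is developed in \cite{centerpoint}, where Lemma~\ref{lem:delete} below also appears. The closest convergence proofs follow two routes. One multiplies stochastic matrices and estimates a coefficient of ergodicity \cite{vaidya,cfn}. The other fixes a coordinate and tracks two sets of agents, those near the maximum and those near the minimum \cite{leblanc,yan}. Both rely on weights that are bounded below.

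We track a single set of agents and shrink the convex hull directly. The idea of finding a recurring root by pigeonhole and letting its influence spread is not new; see \cite{cao} and \cite[Lemma 8]{vaidya}. The short argument costs speed, as we use $n^2$ windows per contraction where \cite{cfn} uses $n-1$ rooted graphs.

For accuracy, we combine two ingredients that occur separately in \cite{source}: an orthogonality estimate for one pair of points (Theorem 5.4 there) and the centroid of a symmetric configuration (Theorem 5.6 there). A related bound, comparing the bounding box with the smallest enclosing ball, is \cite[Lemma 7.5]{cambus}.

\section{Analysis of the Algorithm}
\label{sec:analysis}
We treat safety first, then agreement, and finally accuracy.

\subsection{Safety and an Obstruction to Agreement}

\begin{lemma}
\label{lem:delete}
If fewer than $N/(m+1)$ of $N$ points in a space of dimension at most $m$ are deleted, then every centerpoint of the original points lies in the convex hull of the remaining ones.
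\end{lemma}
\begin{proof}
Otherwise, some closed half-space contains the centerpoint and misses that hull. It contains only deleted points, and there are too few of these.
\end{proof}

\begin{prop}[Safety]
\label{prop:safety}
Under \eqref{eq:res}, RBC satisfies $\calC^\ell(t+1)\subseteq\calC^\ell(t)$ for all $\ell$ and $t$. In particular, all normal states remain in $\calB$.
\end{prop}
\begin{proof}
Deleting the adversarial values in Lemma~\ref{lem:delete} gives $s_i^\ell(t)\in\calC^\ell(t)$. Hence $x_i^\ell(t+1)\in\calC^\ell(t)$ by \eqref{eq:update}.
\end{proof}

The lemma lets us delete a normal neighbor just as well. This is why reachability does not suffice for agreement.

\begin{prop}[Counterexample]
\label{prop:counter}
For every $d$ and every partition, there are initial states and a fixed, connected, undirected network without adversaries for which no execution of RBC reaches agreement.
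\end{prop}
\begin{proof}
Join two cliques of size $2m+1$ by a perfect matching, so that $N_i/(m+1)=2$ for all $i$. Choose initial states for which the first blocks of the two cliques have disjoint convex hulls. Deleting the matched neighbor of $i$ in Lemma~\ref{lem:delete} shows that $s_i^1(t)$ lies in the current hull of the clique of $i$. By \eqref{eq:update}, the first blocks of each clique never leave their initial hull, and these two hulls are a positive distance apart.
\end{proof}

This network satisfies all hypotheses of \cite[Theorem 5.1]{source}. Section~\ref{sec:num} gives an explicit execution with constant step size, states in general position, and interior safe points. The example concerns the statement in \cite{source}; we make no claim about the original formulation in \cite{park}.

\subsection{Agreement}
What is missing is a measure of how strongly neighbors influence each other. Fix a block $\ell$. We say that it has \emph{influence $\gamma(t)\in[0,1]$ along} graphs $\calH(t)$ on $\bar\calV$ if
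\begin{equation}
\label{eq:infl}
x_i^\ell(t+1)\in\gamma(t)\,x_j^\ell(t)+(1-\gamma(t))\,\calC^\ell(t)
\end{equation}
whenever $j=i$ or $(j,i)$ is an edge of $\calH(t)$. Equivalently, $x_i^\ell(t+1)$ is a convex combination of the normal blocks at time $t$ in which $j$ has weight at least $\gamma(t)$.

If $\calH(t)$ is repeatedly reachable, we group its windows into consecutive \emph{epochs} of $n^2$ windows each. Let $\Gamma_q$ be the product of the $\gamma(t)$ over the $q^{th}$ epoch.

\begin{theorem}[Agreement]
\label{thm:agree}
Suppose that each block has influence $\gamma(t)$ along a repeatedly reachable sequence $\calH(t)$, both of which may depend on the block, and that
\begin{equation}
\label{eq:sum}
\textstyle\sum_q\Gamma_q=\infty.
\end{equation}
Then the normal agents converge to a common point of $\calB$.
\end{theorem}
\begin{proof}
Fix a block $\ell$. By \eqref{eq:infl} with $j=i$, the hulls $\calC^\ell(t)$ are nested. Let the $q^{th}$ epoch start at time $\tau$. By pigeonhole, some agent $v$ is a root of at least $n$ of its windows. Put the origin at $x_v^\ell(\tau)$, and let
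\[
K=\calC^\ell(\tau),\qquad g(t)=\textstyle\prod_{\tau\le u<t}\gamma(u).
\]
Call $i$ \emph{marked} at time $t\ge\tau$ if $x_i^\ell(t)\in(1-g(t))K$. Thus $v$ is marked at time $\tau$. If $j$ is marked at time $t$, and $j=i$ or $(j,i)$ is an edge of $\calH(t)$, then \eqref{eq:infl} and the convexity of $K$ give
\begin{align*}
x_i^\ell(t+1)&\in\gamma(t)(1-g(t))K+(1-\gamma(t))K\\
&=(1-g(t+1))K.
\end{align*}
So marks persist and spread along edges. Unless all agents are marked at its start, a window with root $v$ contains an edge leaving the marked set, and so it marks a new agent. Hence all agents are marked when the epoch ends, and the diameter of the hull is then at most $(1-\Gamma_q)\mu(K)$.

By \eqref{eq:sum}, $\prod_q(1-\Gamma_q)=0$. The nested compact sets $\calC^\ell(t)$ therefore shrink to one point of $\calC^\ell(0)$. These $k$ points are the blocks of the common limit.
\end{proof}

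\begin{remark}
\label{rem:compare}
Condition \eqref{eq:sum} is the only hypothesis added to those of \cite[Theorem 5.1]{source}. To see this, let $s$ be a safe point and $c$ the average of the normal neighbors' blocks. Since $s$ is interior to their hull, the point $s'=s+\epsilon(s-c)$ is in the hull for small $\epsilon>0$. Then $s=(s'+\epsilon c)/(1+\epsilon)$ gives positive weight to every normal neighbor. Hence \eqref{eq:infl} holds along $\calH(t)=\bar\calG(t)$ with some $\gamma(t)>0$. If these numbers are bounded away from zero and the windows have bounded length, then \eqref{eq:sum} holds and the convergence is geometric. By Proposition~\ref{prop:counter}, condition \eqref{eq:sum} cannot be dropped.
\end{remark}

Condition \eqref{eq:sum} depends on the execution. It can be guaranteed in advance by changing the choice of $s_i^\ell(t)$ and asking for redundant edges. The rule and the graph condition below are those of Vaidya \cite{vaidya}, adapted to blocks, centerpoints and time-varying graphs.

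\begin{cor}
\label{cor:design}
Assume \eqref{eq:res}, and let $a\le\alpha_i(t)\le1-a$ for some $a>0$. Modify RBC by choosing a centerpoint for every subset of $\calN_i(t)$ of size $(m+1)F_i(t)+1$, and taking $s_i^\ell(t)$ to be their average. Suppose that $\bar\calG(t)$ remains repeatedly reachable, with windows of bounded length, whenever at most $mF_i(t)$ edges into each $i$ are deleted at each time $t$. Then the normal agents converge to a common point of $\calB$.
\end{cor}
\begin{proof}
Fix $\ell,i,t$, and write $F=F_i(t)$, $N=|\calV|$ and $\gamma=a/(N2^N)$. Subsets of the required size exist by \eqref{eq:res}, and their centerpoints lie in $\calC^\ell(t)$ by Lemma~\ref{lem:delete}. So \eqref{eq:infl} holds for $j=i$.

Any set $S$ of $mF+1$ normal neighbors extends to such a subset by adding $F$ neighbors. By Lemma~\ref{lem:delete}, the corresponding centerpoint is a convex combination of the blocks of $S$. Some $j\in S$ has weight at least $1/N$ in it, and hence at least $\gamma$ in $x_i^\ell(t+1)$. Thus at most $mF$ edges of $\bar\calG(t)$ into $i$ violate \eqref{eq:infl}. Delete these edges to obtain $\calH(t)$, and apply Theorem~\ref{thm:agree}.
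\end{proof}

\subsection{Accuracy}
The last theorem is purely geometric and needs no assumption on the network.

\begin{theorem}[Accuracy]
\label{thm:acc}
For every finite nonempty set of initial states in $\mathbb{R}^d$ and every partition into $k$ blocks,
\begin{equation}
\label{eq:acc}
\delta(\calB,\calC)\le\frac{k-1}{\sqrt{2k}}\,\mu(\calC).
\end{equation}
\end{theorem}
\begin{proof}
Take any point of $\calB$ as the origin. Since $\calC^\ell(0)$ is the projection of $\calC$ onto block $\ell$, there is a point $p_\ell\in\calC$ with $p_\ell^\ell=0$. For $\ell\ne r$, blocks $r$ and $\ell$ of $p_\ell-p_r$ are $p_\ell^r$ and $-p_r^\ell$, so
\[
\norm{p_\ell^r}^2+\norm{p_r^\ell}^2\le\mu(\calC)^2.
\]
Let $z=(p_1+\cdots+p_k)/k\in\calC$. By Cauchy--Schwarz,
\begin{align*}
k^2\norm{z}^2&=\sum_r\Big\lVert\sum_{\ell\ne r}p_\ell^r\Big\rVert^2
\le(k-1)\sum_r\sum_{\ell\ne r}\norm{p_\ell^r}^2\\
&\le(k-1)\binom{k}{2}\mu(\calC)^2.
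\end{align*}
Thus $\norm{z}\le(k-1)\mu(\calC)/\sqrt{2k}$.
\end{proof}

The symmetric configuration of \cite[Theorem 5.6 and Proposition 5.7]{source} shows that the constant cannot be lowered.

\begin{prop}
For every partition with $k\ge2$, some point set of positive diameter gives equality in \eqref{eq:acc}.
\end{prop}
\begin{proof}
Choose a coordinate unit vector $e_\ell$ in each block, let $e=\sum_\ell e_\ell$, and take the $k$ points $e-e_\ell$. Then $0\in\calB$ and $\mu(\calC)=\sqrt2$. Every $c\in\calC$ satisfies $\langle c,e\rangle=k-1$, so $\norm{c}\ge(k-1)/\sqrt{k}$.
\end{proof}

\begin{remark}
When $k=d$, the region $\calB$ is the axis-parallel bounding box, and the constant in \eqref{eq:acc} equals $\frac{d-1}{d}\sqrt{d/2}$. This proves the bound $\sqrt{d/2}\,\mu(\calC)$ of \cite[Conjecture 5.3]{source} and removes the symmetry assumption from \cite[Theorem 5.6]{source}. For $d=3$, it proves \cite[Theorem 5.4]{source} with $\sqrt{2/3}$ in place of $\sqrt{3/2}$. For $k=2$, the constant is $1/2$, which implies the bound $\max_\ell\mu(\calC^\ell(0))$ of \cite[Remark 5.8]{source} because $\mu(\calC)^2\le\mu(\calC^1(0))^2+\mu(\calC^2(0))^2$.
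\end{remark}

\section{Numerical Illustration}
\label{sec:num}
First, take $d=1$ in Proposition~\ref{prop:counter}. Two triangles, with initial states $0,1,3$ and $7,9,10$, are joined by a perfect matching. Each agent sees four values, uses $\alpha_i(t)=1/2$, and picks the midpoint of the two middle values. This centerpoint is interior to the hull of any three of the four values, so it is a $1$-safe point in the sense of \cite{source}. By induction, it always equals $2$ in the first triangle and $8$ in the second, and the respective states are
\[
2+2^{-t}(x_i(0)-2)\quad\text{and}\quad 8+2^{-t}(x_i(0)-8).
\]
The six states stay distinct and converge to two different limits.

Second, take the initial states $(3,10,10)$, $(5,5,5)$, $(10,4,2)$, $(1,4,4)$ and $(4,2,9)$ from \cite[Section IV]{source}, with $k=3$ and $\mu(\calC)=\sqrt{149}$. For the corner $(10,10,10)$ of $\calB$, the proof of Theorem~\ref{thm:acc} selects $(10,4,2)$ once and $(3,10,10)$ twice. Their average is at distance $\sqrt{296}/3\approx5.73$ from that corner. The bound \eqref{eq:acc} is about $9.97$, while the bound of \cite[Theorem 5.4]{source} is about $14.95$.

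\section{Conclusion}
\label{sec:con}
Suppose that RBC uses $k$ blocks of nearly equal size, and that each normal agent has fewer than $N_i(t)/(\lceil d/k\rceil+1)$ adversarial neighbors. Then every normal state stays within $(k-1)\mu(\calC)/\sqrt{2k}$ of $\calC$, on any graph sequence. Agreement requires more than repeated reachability, because a centerpoint can ignore normal neighbors as well as adversarial ones. Under the additional condition \eqref{eq:sum}, it follows by shrinking each block's hull towards a recurring root. We have not determined the weakest graph condition under which some choice of centerpoints yields agreement.

\end{document}
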